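\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\DeclareMathOperator{\Sol}{Sol}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{On the Number of Solutions That Nonlinearity Forces\\ in Tracking-Type Optimal Control Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

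\begin{document}
\maketitle

\begin{abstract}
We ask how many global solutions a tracking-type optimal control problem must have for a suitable desired state and desired control. The spaces are uniformly convex and uniformly smooth, the exponent lies in $(1,\infty)$, and the control-to-state map is weak-to-weak continuous. If there are $n$ scalar controls and the non-affine part of this map spans $r$ dimensions, then some data produce at least $1+\lceil r/(n+1)\rceil$ solutions, and no shorter list of continuous maps always contains a control with bounded optimality gap. For all $n,r\in\N$, both statements are sharp, as is shown by rational maps between Euclidean spaces. With infinitely many controls, even a compact map with $r=\infty$ may never produce more than two solutions. For quadratic costs in Hilbert spaces, however, the number of solutions is unbounded whenever the Kolmogorov widths of the states decay sufficiently more slowly than their nonlinear widths.
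\end{abstract}

\section{Introduction}
\label{sec:1}

The subject of this paper is the number of global solutions of the optimal control problem
\begin{equation}\tag{P}\label{eq:P}
\min_{(y,u)\in Y\times U}\ \|y-y_d\|_Y^p+\|u-u_d\|_U^p\quad\text{s.t. } y=S(u)
\end{equation}
with a desired state $y_d\in Y$ and a desired control $u_d\in U$. We work throughout under the following conditions:

\begin{assumption}\label{ass}~
\begin{enumerate}[label=(\roman*)]
\item The real Banach spaces $Y$ and $U$ are uniformly convex and uniformly smooth.
\item The exponent satisfies $1<p<\infty$.
\item The map $S\colon U\to Y$ is weak-to-weak continuous, i.e., $u_j\rightharpoonup u$ implies $S(u_j)\rightharpoonup S(u)$.
\end{enumerate}
\end{assumption}

A Tikhonov parameter $\nu>0$ in front of the control term can be absorbed into the norm of $U$. In this setting, Christof and Hafemeyer \cite{CH22} proved that, unless $S$ is affine, \eqref{eq:P} has at least two solutions for some $(y_d,u_d)$ and its solutions cannot be selected continuously. They regard \eqref{eq:P} as a metric projection onto the graph of $S$ and apply a theorem of Klee \cite{Kle61} on Chebyshev sets. Shortly before, Pighin \cite{Pig20} had constructed targets with two minimizers for semilinear elliptic problems.

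These results do not distinguish between a map as mildly nonlinear as $S(u)=|u|$ and the solution map of a free boundary problem. It is natural to ask whether more nonlinearity forces more solutions, and how many. We measure nonlinearity by the \emph{nonlinear rank} $r$ of $S$, the number of dimensions of $Y$ that remain after a suitable affine map has been subtracted (Definition~\ref{def:rank}). For $\dim U=n\in\N$ and $r\in\N$, the answer is
\begin{equation}\label{eq:mu}
\mu(n,r):=1+\left\lceil\frac{r}{n+1}\right\rceil .
\end{equation}
More precisely, every such problem has at least $\mu(n,r)$ solutions for some data (Theorem~\ref{th:lower}), and at least $\mu(n,r)$ continuous maps are needed if one of them is always to give a nearly optimal control (Theorem~\ref{th:list}). Conversely, for all $n$ and $r$, there is a Euclidean problem with $p=2$ whose solutions are all listed by $\mu(n,r)$ continuous maps (Theorem~\ref{th:sharp}). If $n<\infty$ and $r=\infty$, then the number of solutions is unbounded, even when $u_d$ is fixed.

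For infinite-dimensional $U$, the rank alone does not force a third solution, again by Theorem~\ref{th:sharp}. For Hilbert spaces and $p=2$, we prove a quantitative substitute for \eqref{eq:mu}. If, for a single $u_d$, no desired state produces more than $k$ solutions, then the Kolmogorov widths $w_N$ and the nonlinear widths $\delta_n$ of Definition~\ref{def:widths} satisfy
\begin{equation}\label{eq:widthineq}
w_{k(n+1)-1}\le 4\bigl(k(n+1)+1\bigr)\,\delta_n\qquad\forall n\in\N,
\end{equation}
see Theorem~\ref{th:widths}. Thus, if nonlinear model reduction approximates the states far better than linear model reduction, then there are targets with arbitrarily many optimal controls.

The closest earlier work that we know of concerns sets with an at most $k$-valued metric projection. After Flerov \cite{Fle13} had treated the case $k=2$ in the plane, Shklyaev \cite{Shk22} showed that, for a compact set of this kind in a smooth Banach space, every point of the convex hull is a convex combination of $k$ points of the set. For smoothly parametrized sets, the number of points needed in such combinations can be bounded from below by counting dimensions, see di Dio and Schm\"udgen \cite[Proposition~23, Theorem~27]{dDS18}. Together, these results give the lower bound \eqref{eq:mu} for a smooth map on a compact set of controls, with both $y_d$ and $u_d$ free. We use the same count. It fails for merely continuous parametrizations \cite[Example~16]{dDS18}, and we therefore place it inside a fixed point argument that tolerates perturbations. This allows us to treat unbounded and nonsmooth graphs, a fixed $u_d$, inexact minimizers, and infinite-dimensional controls. (Fixed point arguments have a long history in the theory of Chebyshev sets, cf.\ \cite{Vla73}.) To our knowledge, these extensions, the exactness of \eqref{eq:mu}, and the inequality \eqref{eq:widthineq} are new.

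All general results are stated and proved in Section~\ref{sec:2}. Section~\ref{sec:3} applies them to a smooth equation, a nonsmooth equation, and an obstacle problem. Section~\ref{sec:4} discusses the limits of the analysis.

\section{Multiplicity and Instability of Solutions}
\label{sec:2}

We equip $Z:=Y\times U$ with the norm $\|(y,u)\|:=(\|y\|_Y^p+\|u\|_U^p)^{1/p}$. This space is uniformly convex and uniformly smooth, see the proof of \cite[Theorem~2.3]{CH22}. For $z=(y_d,u_d)\in Z$ and $u\in U$, we write
\[
m(u):=(S(u),u),\qquad J(z,u):=\|m(u)-z\|^p,\qquad V(z):=\inf_{u\in U}J(z,u),
\]
and we denote by $\Sol(z)$ the set of optimal controls. The function $V=\dist(\cdot,m(U))^p$ is continuous, and $J$ is lower semicontinuous on $Z\times U$. Euclidean norms are denoted by $|\cdot|$.

\begin{proposition}[Compactness of Solution Sets]\label{prop:compact}
The set $\Sol(z)$ is nonempty for all $z\in Z$. If $Z_0\subset Z$ is compact, then so is $\{(z,u)\mid z\in Z_0,\ u\in\Sol(z)\}$.
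\end{proposition}

\begin{proof}
Suppose that $z_j\to z$ and $J(z_j,u_j)\to V(z)$. Then $\{u_j\}$ is bounded, so that $m(u_j)\rightharpoonup m(u)$ for some $u$ along a subsequence. The weak lower semicontinuity of the norm yields $u\in\Sol(z)$. In particular, $\|m(u_j)-z_j\|\to\|m(u)-z\|$, and the convergence is strong by uniform convexity. The two assertions follow by applying this to a minimizing sequence and to a sequence with $u_j\in\Sol(z_j)$, respectively.
\end{proof}

\begin{definition}[Nonlinear Rank]\label{def:rank}
The nonlinear rank $r\in\{0,1,\dots,\infty\}$ of $S$ is the dimension of
\[
Y_S:=\spn\{S(u+v)-S(u)-S(v)+S(0)\mid u,v\in U\}.
\]
\end{definition}

For $y^*\in Y^*$, the continuous function $y^*\circ S$ is affine if and only if $y^*$ vanishes on $Y_S$. Hence $r$ is the dimension of $\{y^*\circ S\mid y^*\in Y^*\}$ modulo affine functions. If $r$ is finite, then projecting onto $Y_S$ shows that it is also the least dimension of a subspace containing the range of $S-A$ for some affine map $A$. The hypothesis of \cite{CH22} is $r\ge1$.

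All of our lower bounds rest on the following finite-dimensional fact.

\begin{lemma}[Existence of a Large Fiber]\label{lem:fiber}
Let $k,n\in\N$, $N:=k(n+1)$, $R>0$, and $B:=\{\xi\in\R^N\mid|\xi|\le R\}$. Let $\Gamma\subset B\times\R^n$ be a compact set whose fibers $\Gamma(\xi):=\{v\mid(\xi,v)\in\Gamma\}$, $\xi\in B$, are nonempty. Suppose that a continuous map $g\colon\R^n\to\R^N$ satisfies
\[
\xi\cdot g(v)>0\qquad\forall(\xi,v)\in\Gamma\text{ with }|\xi|=R.
\]
Then some fiber $\Gamma(\xi)$ has more than $k$ elements.
\end{lemma}

\begin{proof}
By compactness, there is an $\eta>0$ with $\xi\cdot g(v)\ge2\eta R$ for all $(\xi,v)\in\Gamma$ with $|\xi|=R$. Choose a polynomial map $h\colon\R^n\to\R^N$ such that $|h(v)-g(v)|<\eta$ for all $(\xi,v)\in\Gamma$. The set
\[
\Sigma:=\Bigl\{\sum_{i=1}^k\lambda_ih(v_i)\Bigm| v_i\in\R^n,\ \lambda_i\in\R,\ \sum_{i=1}^k\lambda_i=1\Bigr\}
\]
is a polynomial image of $\R^{kn+k-1}=\R^{N-1}$ and thus a null set in $\R^N$. We fix $c\in\R^N\setminus\Sigma$ with $|c|<\eta$ and define
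\[
T(\xi):=\conv h(\Gamma(\xi))-c\qquad\forall\xi\in B.
\]
These sets are nonempty, convex, and contained in a common closed ball $B'$. The graph of $T$ is closed by Carath\'eodory's theorem and the compactness of $\Gamma$. Moreover,
\begin{equation}\label{eq:outward}
\xi\cdot a>0\qquad\text{whenever }|\xi|=R\text{ and }a\in T(\xi).
\end{equation}
Let $\pi$ be the Euclidean projection onto $B$. Kakutani's fixed point theorem \cite{Kak41}, applied to $(\xi,a)\mapsto\{\pi(\xi-a)\}\times T(\xi)$ on $B\times B'$, provides $\xi\in B$ and $a\in T(\xi)$ with $\xi=\pi(\xi-a)$. If $|\xi-a|>R$, then $|\xi|=R$ and $a$ is a negative multiple of $\xi$, which contradicts \eqref{eq:outward}. Therefore $a=0$, i.e., $c\in\conv h(\Gamma(\xi))$. Since $c\notin\Sigma$, the set $\Gamma(\xi)$ has more than $k$ elements.
\end{proof}

To apply Lemma~\ref{lem:fiber}, we need an $N$-parameter family of data. For $\ell\in Z^*$, let $\Lambda(\ell)$ be the unique element of $Z$ with $\|\Lambda(\ell)\|=\|\ell\|$ and $\langle\ell,\Lambda(\ell)\rangle=\|\ell\|^2$. The duality map $\Lambda$ is continuous. Indeed, $\ell_j\to\ell$ implies $\|\Lambda(\ell_j)\|\to\|\ell\|$ and $\|\Lambda(\ell_j)+\Lambda(\ell)\|\to2\|\ell\|$, and $Z$ is uniformly convex. We consider functionals $\ell_1,\dots,\ell_N\in Z^*$ such that
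\begin{equation}\label{eq:indep}
1,\ \ell_1\circ m,\ \dots,\ \ell_N\circ m\quad\text{are linearly independent functions on }U.
\end{equation}
Given a base point $z_0\in Z$, we then set
\begin{equation}\label{eq:family}
L:=(\ell_1,\dots,\ell_N),\qquad\ell_\xi:=\sum_{i=1}^N\xi_i\ell_i,\qquad z(\xi):=z_0+\Lambda(\ell_\xi)\qquad\forall\xi\in\R^N.
\end{equation}

\begin{lemma}[Nearly Optimal Controls for Distant Data]\label{lem:far}
Suppose that \eqref{eq:indep} holds, and let $z_0\in Z$ and $\varepsilon\ge0$. Then there exist $b\in\R^N$ and $R>0$ such that $\xi\cdot(Lm(u)-b)>0$ whenever $|\xi|=R$ and $J(z(\xi),u)\le V(z(\xi))+\varepsilon$.
\end{lemma}

\begin{proof}
By \eqref{eq:indep}, there are controls $u_0,\dots,u_N$ for which the points $Lm(u_j)$ are affinely independent. Their barycenter $b$ is an interior point of their convex hull, so there is a $\sigma>0$ with
\begin{equation}\label{eq:sigma}
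\max_{0\le j\le N}\xi\cdot(Lm(u_j)-b)\ge\sigma|\xi|\qquad\forall\xi\in\R^N.
\end{equation}
For $\xi\ne0$, put $t:=\|\ell_\xi\|$, $f:=\ell_\xi/t$, and $e:=\Lambda(\ell_\xi)/t$. Then $\|e\|=\|f\|=\langle f,e\rangle=1$, and $t$ is comparable to $|\xi|$ because the $\ell_i$ are linearly independent. Uniform smoothness means that $\|e+h\|+\|e-h\|\le2+o(\|h\|)$ as $h\to0$, uniformly over unit vectors $e$. In view of $\|e+h\|\ge1+\langle f,h\rangle$, this gives $\|e-h\|\le1-\langle f,h\rangle+o(\|h\|)$. Choosing $h=(m(u_j)-z_0)/t$, we obtain
\[
\|z(\xi)-m(u_j)\|\le t-\langle f,m(u_j)-z_0\rangle+o(1)\qquad\text{as }|\xi|\to\infty.
\]
Now let $J(z(\xi),u)\le V(z(\xi))+\varepsilon$. Since $p>1$ and $\|z(\xi)-m(u_j)\|\to\infty$, we have
\[
\begin{aligned}
t-\langle f,m(u)-z_0\rangle&\le\|z(\xi)-m(u)\|\le\bigl(\|z(\xi)-m(u_j)\|^p+\varepsilon\bigr)^{1/p}\\
&\le t-\langle f,m(u_j)-z_0\rangle+o(1)
\end{aligned}
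\]
for all $j$, with a remainder that does not depend on $u$. Multiplication by $t$ shows that $\xi\cdot(Lm(u)-Lm(u_j))\ge-o(|\xi|)$. By \eqref{eq:sigma}, it follows that $\xi\cdot(Lm(u)-b)\ge\sigma|\xi|-o(|\xi|)$. Any sufficiently large $R$ thus has the desired property.
\end{proof}

The first main result now follows by combining the two lemmas.

\begin{theorem}[Lower Bound for the Number of Global Minimizers]\label{th:lower}
Let Assumption~\ref{ass} hold, and let $\dim U=n\in\N$ and $k\in\N$.
\begin{enumerate}[label=\textup{(\roman*)}]
\item If \eqref{eq:indep} holds with $N=k(n+1)$, then, for every $z_0\in Z$, the family \eqref{eq:family} contains data for which \eqref{eq:P} has more than $k$ global solutions.
\item If $S$ has nonlinear rank $r\in\N$, then \eqref{eq:P} has at least $\mu(n,r)$ global solutions for some $(y_d,u_d)$.
\item If the affine hull of $S(U)$ has dimension at least $k(n+1)$, then, for every $u_d\in U$, there is a $y_d\in Y$ for which \eqref{eq:P} has more than $k$ global solutions. If $r=\infty$, this applies to all $k$.
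\end{enumerate}
\end{theorem}

\begin{proof}
We identify $U$ with $\R^n$ and take $b$ and $R$ from Lemma~\ref{lem:far} with $\varepsilon=0$. By Proposition~\ref{prop:compact}, the set $\Gamma:=\{(\xi,u)\mid|\xi|\le R,\ u\in\Sol(z(\xi))\}$ is compact and has nonempty fibers. The map $g:=L\circ m-b$ is continuous by Assumption~\ref{ass}. Lemma~\ref{lem:fiber} thus yields (i).

The constants and the functions $\ell\circ m$, $\ell\in Z^*$, span a space of dimension $1+n+r$. Condition \eqref{eq:indep} can therefore be satisfied whenever $N\le n+r$. For integers $k$, we have
\begin{equation}\label{eq:count}
k(n+1)\le n+r\quad\iff\quad k<\mu(n,r).
\end{equation}
Hence (ii) follows from (i) with $k=\mu(n,r)-1$.

In the situation of (iii), we can satisfy \eqref{eq:indep} with $k(n+1)$ functionals from $Y^*\times\{0\}$. The definition of the norm on $Z$ implies that $\Lambda$ maps this subspace into $Y\times\{0\}$. If $z_0:=(0,u_d)$, then all $z(\xi)$ have the second component $u_d$, and (i) applies. Finally, the dimension of the affine hull of $S(U)$ is at least $\dim Y_S=r$.
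\end{proof}

By \cite[Theorem~2.4]{CH22}, a single continuous map cannot always return an optimal control when $r\ge1$. One might try to avoid this by computing several candidates, keeping the best, and accepting an error in the objective. The next theorem bounds the number of candidates from below.

\begin{theorem}[Nonexistence of Short Continuous Lists]\label{th:list}
Let Assumption~\ref{ass} hold, let $\dim U=n\in\N$, and let $k\in\N$. Suppose that $r=\infty$ or that $r\in\N$ and $k<\mu(n,r)$. Then all continuous maps $F_1,\dots,F_k\colon Z\to U$ satisfy
\[
\sup_{z\in Z}\ \Bigl(\min_{1\le i\le k}J(z,F_i(z))-V(z)\Bigr)=\infty.
\]
\end{theorem}

\begin{proof}
Assume that the supremum is a finite number $\varepsilon$. By \eqref{eq:count}, we may choose $N=k(n+1)$ functionals with \eqref{eq:indep}. Take $b$ and $R$ from Lemma~\ref{lem:far} with $z_0=0$, and let $\Gamma$ consist of all $(\xi,u)$ with
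\[
|\xi|\le R,\qquad u\in\{F_1(z(\xi)),\dots,F_k(z(\xi))\},\qquad J(z(\xi),u)\le V(z(\xi))+\varepsilon.
\]
The first two conditions define a compact set and the third a closed set, so $\Gamma$ is compact. Its fibers are nonempty and have at most $k$ elements. This contradicts Lemma~\ref{lem:fiber} with $g=L\circ m-b$.
\end{proof}

We next show that neither bound can be improved. The idea is to use graphs that are ruled by affine subspaces, in the manner of the rational scrolls of algebraic geometry. All controls but one can then be eliminated, and we choose the coefficients so that the terms of the reduced objective have a common denominator of low degree.

\begin{theorem}[Sharpness]\label{th:sharp}
Let $p=2$.
\begin{enumerate}[label=\textup{(\roman*)}]
\item Let $n,r\in\N$ and $k:=\mu(n,r)$, and let $U=\R^n$ and $Y=\R^r$ be Euclidean. Then there exist a rational map $S\colon U\to Y$ without real poles and of nonlinear rank $r$, and continuous maps $F_1,\dots,F_k\colon Z\to U$, such that
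\begin{equation}\label{eq:listed}
\Sol(z)\subset\{F_1(z),\dots,F_k(z)\}\qquad\forall z\in Z.
\end{equation}
\item For every $r\in\N\cup\{\infty\}$, there exist Hilbert spaces $Y$ and $U$ with $\dim U=\infty$ and a weak-to-strong continuous map $S\colon U\to Y$ of nonlinear rank $r$ such that \eqref{eq:listed} holds with $k=2$ continuous maps.
\end{enumerate}
\end{theorem}

\begin{proof}
We start with an observation. Let $P_z$ be a monic real polynomial of degree $2k$ that is nonnegative on $\R$ and whose coefficients depend continuously on $z$. The ordered real parts $\tau_1(z)\le\dots\le\tau_{2k}(z)$ of its complex roots, counted with multiplicity, are continuous in $z$. Real roots have even multiplicity and the other roots come in conjugate pairs, so $\tau_{2j-1}=\tau_{2j}$ for all $j$. Consequently,
\begin{equation}\label{eq:roots}
\{t\in\R\mid P_z(t)=0\}\subset\{\tau_2(z),\tau_4(z),\dots,\tau_{2k}(z)\}.
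\end{equation}
For $n=r=1$, this already proves (i): take $S(t):=t^2$ and $P_z(t):=J(z,t)-V(z)$.

For the other cases, set $s:=k-1=\lceil r/(n+1)\rceil$ and
\[
q(t):=1+t^2,\qquad\zeta(t):=\frac{(1+\mathrm{i}t)^2}{q(t)}=e^{2\mathrm{i}\arctan t},\qquad\mathcal T_j:=\{P/q^j\mid P\in\R[t],\ \deg P\le2j\}.
\]
The spaces $\mathcal T_j$ increase with $j$, and $\re\zeta^j,\im\zeta^j\in\mathcal T_j$. Suppose first that $n\ge2$ or that $r$ is even. As $r\le s(n+1)$, we can write $r=2r_0+r_1+\dots+r_{n-1}$ with integers $0\le r_i\le s$, starting from $r_0:=\min(s,\lfloor r/2\rfloor)$. We define
\[
c:=(\re\zeta,\im\zeta,\dots,\re\zeta^{r_0},\im\zeta^{r_0}),
\]
so that $|c|^2=r_0$. In the remaining case, $n=1$ and $r=2s-1$ with $s\ge2$. We then take this vector with $r_0=s$ and delete the entry $\im\zeta$, so that $|c|^2=s-(\im\zeta)^2\in\mathcal T_2$. In both cases, $|c|^2$ and all entries of $c$ belong to $\mathcal T_s$.

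We write controls as $u=(t,v_1,\dots,v_{n-1})$. As the $r$ components of $S(u)$, we take the entries of $c(t)$ and the functions
\[
\binom{r_i}{j}^{1/2}t^jv_i,\qquad1\le j\le r_i,\quad1\le i\le n-1.
\]
The entries of $c$ are bounded and are distinct trigonometric monomials in $2\arctan t$. It follows that the components of $S$ are linearly independent modulo affine functions. Hence $S$ has nonlinear rank $r$.

The vectors $\gamma_i(t):=\bigl(\binom{r_i}{j}^{1/2}t^j\bigr)_{j=0}^{r_i}$ satisfy $|\gamma_i|^2=q^{r_i}$ by the binomial theorem, and $v_i\gamma_i(t)$ consists of $v_i$ and the associated components of $S$. Grouping the coordinates of $z$ accordingly into $t_d,a_0,a_1,\dots,a_{n-1}$, we obtain
\[
J(z,u)=(t-t_d)^2+|c(t)-a_0|^2+\sum_{i=1}^{n-1}|v_i\gamma_i(t)-a_i|^2.
\]
For fixed $t$, the unique minimizer is given by $v_i(z,t):=a_i\cdot\gamma_i(t)/q(t)^{r_i}$, and the minimal value is $(t-t_d)^2+f_z(t)$, where
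\[
f_z:=|c-a_0|^2+\sum_{i=1}^{n-1}\Bigl(|a_i|^2-\frac{(a_i\cdot\gamma_i)^2}{q^{r_i}}\Bigr)\in\mathcal T_s.
\]
Therefore,
\begin{equation}\label{eq:Pz}
P_z(t):=q(t)^s\bigl((t-t_d)^2+f_z(t)-V(z)\bigr)
\end{equation}
is a nonnegative monic polynomial of degree $2s+2=2k$ with coefficients that are continuous in $z$. The optimal controls are precisely the points $(t,v(z,t))$ with $P_z(t)=0$. By \eqref{eq:roots}, the maps $F_j(z):=(\tau_{2j}(z),v(z,\tau_{2j}(z)))$ satisfy \eqref{eq:listed}. This proves (i).

For finite $r$, assertion (ii) follows from (i) with $n=r$ by adding an orthogonal summand $\ell^2$ to $U$ on which $S$ does not depend. For $r=\infty$, we regard $Y:=\ell^2(\N;\mathbb C)$ and $U:=\R\times Y$ as real Hilbert spaces and set
\[
S(t,v):=\bigl(\kappa_j\zeta(t)v_j\bigr)_{j\in\N},\qquad\kappa_j:=1/j.
\]
This map is weak-to-strong continuous because $\kappa_j\to0$. Its nonlinear rank is infinite because the functions $\re(\zeta(t)v_j)$ are linearly independent modulo affine functions. Let $y_d=(a_j)_j$ and $u_d=(t_d,(b_j)_j)$. Since $|\zeta|=1$, the unique minimizer for fixed $t$ is given by $v_j(z,t)=(b_j+\kappa_j\overline{\zeta(t)}a_j)/(1+\kappa_j^2)$, and the minimal value is $(t-t_d)^2+f_z(t)$ with
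\[
f_z=\sum_{j=1}^\infty\frac{|a_j-\kappa_j\zeta b_j|^2}{1+\kappa_j^2}\in\spn\{1,\re\zeta,\im\zeta\}=\mathcal T_1.
\]
Both $v(z,t)\in Y$ and $f_z\in\mathcal T_1$ depend continuously on their arguments. We may thus conclude as before, using \eqref{eq:Pz} with $s=1$.
\end{proof}

In view of Theorem~\ref{th:sharp}(ii), a result for infinite-dimensional controls needs finer information than the rank. We replace the two dimensions $n$ and $r$ by two sequences of approximation errors.

\begin{definition}[Linear and Nonlinear Widths]\label{def:widths}
Let $Y$ and $U$ be Hilbert spaces and let $p=2$. Fix $z_0=(y_0,u_d)\in Z$ and $\rho>0$ with $\rho^2\ge V(z_0)$. Put $J_0:=J(z_0,\cdot)$ and $K_\rho:=\{S(u)\mid J_0(u)\le\rho^2\}$. We define
\[
w_N:=\inf_{A}\ \sup_{y\in K_\rho}\dist(y,A),\qquad
\delta_n:=\inf_{E,G}\ \sup_{u\in U}\frac{\|S(u)-G(E(u))\|_Y}{1+\rho^{-2}J_0(u)}.
\]
Here, $A$ ranges over the affine subspaces of $Y$ of dimension at most $N$, $E$ over the continuous maps $U\to\R^n$, and $G$ over the maps $\R^n\to Y$ that are continuous for the weak topology of $Y$.
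\end{definition}

The numbers $w_N$ are the affine Kolmogorov widths of $K_\rho$. The numbers $\delta_n$ are a weighted variant of the nonlinear widths of DeVore, Howard, and Micchelli \cite{DHM89}.

\begin{theorem}[Multiplicity from a Gap Between the Widths]\label{th:widths}
Let Assumption~\ref{ass} hold in the situation of Definition~\ref{def:widths}, with $U$ of arbitrary dimension. Let $k,n\in\N$ and $N:=k(n+1)$, and suppose that
\[
w_{N-1}>4(N+1)\delta_n.
\]
Then there is a $y_d\in Y$ with $\|y_d-y_0\|_Y\le2(N+1)\rho^2/w_{N-1}$ such that \eqref{eq:P}, with the given $u_d$, has more than $k$ global solutions. In particular, \eqref{eq:widthineq} holds if no desired state produces more than $k$ solutions.
\end{theorem}

\begin{proof}
We first find a large simplex with vertices in $K_\rho$ by a maximal volume argument, which is classical in the comparison of inner and outer radii, cf.\ \cite{Per87}. The set $K_\rho$ is bounded and $w_{N-1}>0$. Hence the supremum of the $N$-dimensional volumes of such simplices is finite and positive. Choose $u_0,\dots,u_N$ with $J_0(u_j)\le\rho^2$ such that the simplex with the vertices $S(u_j)$ attains at least half of this supremum.

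Let $A_j$ be the affine hull of the facet opposite to $S(u_j)$. Replacing this vertex by any $y\in K_\rho$ at most doubles the volume, so $\dist(y,A_j)\le2\dist(S(u_j),A_j)$. Every height of the simplex is therefore at least $w_{N-1}/2$, and its barycenter $b$ has distance at least
\[
\sigma:=\frac{w_{N-1}}{2(N+1)}
\]
from every $A_j$. Let $H$ be the $N$-dimensional space spanned by the edges. The simplex contains all points $b+\xi$ with $\xi\in H$ and $\|\xi\|_Y\le\sigma$, and thus
\begin{equation}\label{eq:inradius}
\max_{0\le j\le N}(\xi,S(u_j)-b)_Y\ge\sigma\|\xi\|_Y\qquad\forall\xi\in H.
\end{equation}

Set $R:=\rho^2/\sigma$ and $z(\xi):=(y_0+\xi,u_d)$ for $\xi\in H$. Up to a term that does not depend on $u$, the objective $J(z(\xi),u)$ equals $J_0(u)-2(\xi,S(u)-b)_Y$. Let $\|\xi\|_Y=R$ and $u\in\Sol(z(\xi))$. Comparing $u$ with the controls $u_j$ and using \eqref{eq:inradius}, we get
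\[
J_0(u)-2(\xi,S(u)-b)_Y\le\rho^2-2\sigma R=-\rho^2.
\]
Our hypothesis says that $\delta_n<\sigma/2$. We may thus choose $E$ and $G$ for which the supremum in the definition of $\delta_n$ is a number $\delta<\sigma/2$. For $\xi$ and $u$ as above, it follows that
\[
2(\xi,G(E(u))-b)_Y\ge J_0(u)+\rho^2-2R\delta\bigl(1+\rho^{-2}J_0(u)\bigr)=\bigl(J_0(u)+\rho^2\bigr)\Bigl(1-\frac{2\delta}{\sigma}\Bigr)>0.
\]
Identify $H$ isometrically with $\R^N$, let $g(v)$ be the orthogonal projection of $G(v)-b$ onto $H$, and put
\[
\Gamma:=\{(\xi,E(u))\mid\xi\in H,\ \|\xi\|_Y\le R,\ u\in\Sol(z(\xi))\}.
\]
The map $g$ is continuous, and $\Gamma$ is compact with nonempty fibers by Proposition~\ref{prop:compact}. By Lemma~\ref{lem:fiber}, there is a $\xi$ with $\|\xi\|_Y\le R$ for which $E(\Sol(z(\xi)))$, and hence $\Sol(z(\xi))$, has more than $k$ elements.
\end{proof}

We record some consequences of these theorems.

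\begin{remark}\label{rem}~
\begin{enumerate}[label=(\roman*)]
\item It is noted in \cite[Remark~2.5]{CH22} that a non-affine problem with fixed $u_d$ can be uniquely solvable for all $y_d$. If $\dim U=n$, then Theorem~\ref{th:lower}(iii) shows that this requires $S(U)$ to lie in an affine subspace of dimension at most $n$.

\item The threshold $k(n+1)$ in Theorem~\ref{th:lower}(iii) is sharp as well. For $k=1$, consider the identity on $\R^n$. For $k\ge2$, take $S$ from Theorem~\ref{th:sharp}(i) with $r=(k-1)(n+1)$. The range of $u\mapsto(u,\sqrt2S(u))$ has an affine hull of dimension $k(n+1)-1$. For this map and $y_d=(y_1,y_2)$, the objective equals
\[
2\bigl|S(u)-y_2/\sqrt2\bigr|^2+2\bigl|u-(y_1+u_d)/2\bigr|^2
\]
up to a constant, and so it has at most $k$ minimizers.

\item For Hilbert spaces and $p=2$, the map $\Lambda$ is linear. Under the hypothesis of Theorem~\ref{th:lower}(i), the set of data with more than $k$ solutions thus meets every translate of a fixed subspace of dimension $k(n+1)$. If $Z$ is finite-dimensional, then projecting along this subspace shows that the set has Hausdorff dimension at least $\dim Z-k(n+1)$.

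\item If $\dim U=n$, then $\delta_n=0$, and Theorem~\ref{th:widths} bounds the size of the targets in Theorem~\ref{th:lower}(iii) in the Hilbert case with $p=2$. For general $U$, suppose that $\delta_n=O(n^{-\beta})$ with $\beta>1$. Then \eqref{eq:widthineq} shows that $w_N=O(N^{1-\beta})$ or that the number of solutions is unbounded as $y_d$ varies.
\end{enumerate}
\end{remark}

\section{Examples from PDE-Constrained Optimization}
\label{sec:3}

In this section, $\Omega\subset\R^d$ is a bounded domain, $p=2$, and the norm of $U$ includes an arbitrary Tikhonov parameter $\nu>0$. The desired control is arbitrary but fixed, so $u_d=0$ is allowed. Note that, for $\dim U<\infty$, we have $r=\infty$ if and only if $S(U)$ spans an infinite-dimensional space.

\begin{example}[A Smooth Semilinear Equation with One Control]
Let $U=\R$ and $Y=L^2(\Omega)$, and let $S(u)\in H_0^1(\Omega)\cap L^4(\Omega)$ be the weak solution of
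\[
-\Delta y+y^3=u\quad\text{in }\Omega
\]
with the constant source $u$. By monotonicity, $S$ is Lipschitz continuous. For $u>0$, the function $u^{-1/3}S(u)$ minimizes
\[
v\mapsto\int_\Omega\frac{u^{-2/3}}{2}|\nabla v|^2+\frac{v^4-4v+3}{4}\,\mathrm dx
\]
over $H_0^1(\Omega)\cap L^4(\Omega)$. Comparison with test functions that approximate $1$ in $L^4(\Omega)$ shows that the minimal value tends to zero as $u\to\infty$. Since $v^4-4v+3\ge2(v-1)^2$, we obtain $u^{-1/3}S(u)\to1$ in $L^2(\Omega)$. If the span of $S(U)$ were finite-dimensional, then it would be closed in $L^2(\Omega)$, which would give the false inclusion $1\in H_0^1(\Omega)$. Hence $r=\infty$. By Theorems~\ref{th:lower} and~\ref{th:list}, there are desired states with arbitrarily many optimal controls, and no finite list of continuous maps on $Z$ has a bounded optimality gap.
\end{example}

\begin{example}[A Nonsmooth Semilinear Equation with Two Controls]
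Consider the equation of \cite[Example~3.2]{CH22} with finitely many actuators $g_i\in L^\infty(\Omega)$, i.e.,
\[
y\in H_0^1(\Omega),\qquad-\Delta y+\max(0,y)=\sum_{i=1}^nu_ig_i\quad\text{in }\Omega.
\]
Its solution map $S\colon\R^n\to L^2(\Omega)$ is Lipschitz continuous and positively homogeneous. For $n=1$, the objective is strictly convex on each of the two half-lines, so there are never more than two solutions.

A second actuator can remove every bound. Choose $\varphi\in C_c^\infty(\Omega)$ with $\varphi(x_0)=0$ and $\nabla\varphi(x_0)\ne0$ at some $x_0\in\Omega$. Set $g_1:=1$, $g_2:=-\Delta\varphi+\max(0,\varphi)$, and $y_s:=S(s,1)$, so that $S(0,1)=\varphi$. For $s>s'$, the difference $e:=y_s-y_{s'}$ solves $-\Delta e+ce=s-s'$ with a measurable coefficient $0\le c\le1$. The weak and strong maximum principles and interior $W^{2,q}$-estimates \cite{GT01} show that $y_s\in C^1(\Omega)$, that $y_s>y_{s'}$ everywhere in $\Omega$, and that $y_s\to\varphi$ in $C^1_{\mathrm{loc}}(\Omega)$ as $s\to0$.

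For small $|s|$, the function $y_s$ thus has a zero $x_s$ with $\nabla y_s(x_s)\ne0$. At $x_s$, the function $\max(0,y_s)$ is not differentiable, whereas $\max(0,y_{s'})$ is differentiable for all $s'\ne s$. The functions $\max(0,y_s)=\Delta y_s+sg_1+g_2$ with small $|s|$ are therefore linearly independent, and the $y_s$ span an infinite-dimensional space. Again $r=\infty$, and the conclusions of the previous example hold.
\end{example}

\begin{example}[Distributed Control of an Obstacle Problem from a Distance]
Let $d=2$, and let $B_s$ denote the open disc of radius $s$ around the origin. Suppose that $\overline{B_3}\subset\Omega$ and that $D$ is open with $B_3\setminus\overline{B_2}\subset D\subset\Omega\setminus\overline{B_2}$. Put $\psi(x):=-|x|^2$ and $K:=\{v\in H_0^1(\Omega)\mid v\ge\psi\text{ a.e.\ in }B_1\}$. For $u\in U:=L^2(D)$, let $y$ solve
\begin{equation}\label{eq:VI}
y\in K,\qquad\int_\Omega\nabla y\cdot\nabla(v-y)\,\mathrm dx\ge\int_Du(v-y)\,\mathrm dx\quad\forall v\in K,
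\end{equation}
and define $S(u):=y|_{B_1}\in Y:=L^2(B_1)$. This map is weak-to-strong continuous because $y$ depends Lipschitz continuously on $u\in H^{-1}(\Omega)$. We claim that, for every $k\in\N$, there is a desired state with
\begin{equation}\label{eq:growth}
\|y_d\|_Y\le C\bigl(k\log(k+1)\bigr)^4
\end{equation}
and more than $k$ optimal controls. Here and below, $c$ and $C$ are positive constants depending only on $\Omega$, $D$, $\nu$, and $u_d$. We estimate both widths with $z_0:=(0,u_d)$.

For $s\in[1/2,1]$, let $y_s:=\psi$ in $B_s$ and $y_s(x):=-s^2-2s^2\log(|x|/s)$ outside of $B_s$. Then $y_s\in C^1(\R^2)$, $y_s\ge\psi$, and $-\Delta y_s=4\cdot\mathbf 1_{B_s}$. Let $\chi\in C_c^\infty(B_3)$ be equal to one near $\overline{B_2}$. Then $\chi y_s$ solves \eqref{eq:VI} for the control $-\Delta(\chi y_s)|_D$, which is bounded in $U$ uniformly in $s$. We may thus fix $\rho$ such that $y_s|_{B_1}\in K_\rho$ for all $s\in[1/2,1]$.

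Given $N\in\N$, set $s_j:=1/2+j/(2N)$. For $j=1,\dots,N$, rescaling a fixed bump function in the radial variable gives $\varphi_j\in C_c^\infty(B_{s_j}\setminus\overline{B_{s_{j-1}}})$ with $\int\varphi_j\,\mathrm dx=1/4$ and $\|\Delta\varphi_j\|_Y\le CN^{5/2}$. By integration by parts, the functions $y_{s_i}-y_{s_{i-1}}$ and $-\Delta\varphi_j$ are biorthogonal in $Y$. Let $A\subset Y$ be an affine subspace of dimension at most $N-1$. Then some $f=-\sum_j\beta_j\Delta\varphi_j$ with $\max_j|\beta_j|=1$ is orthogonal to $A-A$. The supports are disjoint, so $\|f\|_Y\le CN^3$. For an index $i$ with $|\beta_i|=1$, we obtain
\[
1=|(y_{s_i}-y_{s_{i-1}},f)_Y|\le2\|f\|_Y\sup_{y\in K_\rho}\dist(y,A).
\]
This proves that $w_{N-1}\ge cN^{-3}$.

To bound $\delta_n$, let $W(\phi)$, for $\phi\in C(\overline{B_1})$, be the minimizer of the Dirichlet energy among all $v\in H_0^1(\Omega)$ with $v\ge\phi$ a.e.\ in $B_1$. For two obstacles $\phi$ and $\phi'$, put $e:=\max(0,W(\phi)-W(\phi')-\|\phi-\phi'\|_\infty)$. Testing the two variational inequalities with $W(\phi)-e$ and $W(\phi')+e$ gives $\nabla e=0$. Hence $W$ is $1$-Lipschitz for the supremum norm. If $h_u\in H_0^1(\Omega)$ solves $-\Delta h_u=u\mathbf 1_D$, then
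\[
S(u)=\Phi\bigl(h_u|_{\overline{B_1}}\bigr),\qquad\text{where}\quad\Phi(\phi):=\phi+W(\psi-\phi)|_{B_1},
\]
and $\Phi\colon C(\overline{B_1})\to Y$ is Lipschitz continuous. The function $h_u$ is harmonic in $B_2$ and bounded by $C\|u\|_U$ on $\overline{B_{3/2}}$. Truncating its expansion in harmonic polynomials at degree $l$ thus causes an error of at most $C(2/3)^l\|u\|_U$ on $\overline{B_1}$. Let $E(u)$ be the vector of the $2l+1$ retained coefficients, and let $G$ apply $\Phi$ to the polynomial with given coefficients. Since $\|u\|_U\le C(1+\rho^{-2}J_0(u))$, we get $\delta_{2l+1}\le C(2/3)^l$.

The hypothesis of Theorem~\ref{th:widths} therefore holds with $n=2l+1$ as soon as $(3/2)^l>Ck^4(l+1)^4$. This can be achieved with $l\le C\log(k+1)$. The theorem then provides a desired state with more than $k$ solutions and $\|y_d\|_Y\le CN^4$, where $N=k(2l+2)$. This proves \eqref{eq:growth}.
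\end{example}

\section{Concluding Remarks}
\label{sec:4}

For finite-dimensional controls, the nonuniqueness theorem of \cite{CH22} is the case $k=1$ of a sharp statement: under Assumption~\ref{ass}, a problem with $n$ controls that never has more than $k$ solutions is affine up to a map with values in a space of dimension at most $(k-1)(n+1)$. Sharpness refers to the whole class of Assumption~\ref{ass}. Our extremal examples use Euclidean norms and $p=2$, and for $n\ge2$ they are in general not globally Lipschitz. We do not know whether a prescribed non-Hilbertian norm or a global Lipschitz bound forces more solutions, nor whether the order of the factor in \eqref{eq:widthineq} is optimal.

Finally, the solutions that we find need not be isolated, and an unbounded number of solutions does not mean that a single target has infinitely many. For example, let $U=\R$, let $Y$ be a Hilbert space, let $p=2$, and let $S$ be real analytic with $r=\infty$. Then the objective is analytic and coercive, so every solution set is finite, although Theorem~\ref{th:lower} excludes a common bound.

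\end{document}
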